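# ORDER-OPTIMAL REGULARIZATION BY LINEAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the search for the normal solution of a convex problem whose feasible set, a subset of the unit ball of a Hilbert space, is accessible only through minimization of linear functions. The objective is Lipschitz on the ball with respect to a seminorm $\|Au\|$, $\|A\|=1$, and is known with error $\delta$. We construct a deterministic method which, after $O(n)$ linear minimizations, has squared error $O(\Phi(\delta+\varepsilon_n/\sqrt n)+1/n)$. Here $\varepsilon_n$ is the entropy number of $A$, and $\Phi$ is the function in a variational source condition, which the method does not need to know. For every ill-posed $A$ of rank at least two, $\Phi(1)\ge1$, $0<\delta\le1$ and large $n$, the bound is optimal among all randomized methods, up to absolute factors in the error and in the number of linear minimizations. Other computations are not counted. A stopping rule and an order-optimal regularizing operator follow.

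**Keywords:** Conditional gradient, regularization, normal solution, oracle complexity, entropy numbers.

## 1. INTRODUCTION

Let $B$ be the closed unit ball of a real Hilbert space $H$. We are concerned with the problem

$$J(u)\to\inf,\quad u\in U, \tag{1.1}$$

where $U\subseteq B$ is nonempty, closed and convex, the function $J$ is convex on $B$, and

$$|J(u)-J(z)|\le\|A(u-z)\|,\quad u,z\in B. \tag{1.2}$$

Here $A$ is a known linear operator from $H$ to a Hilbert space $Y$, with $\|A\|=1$. We write $J_*$ for the minimum in (1.1) and $u_*$ for the normal solution, that is, the minimizer of least norm.

In place of $J$ we are given $\delta\ge0$ and a function $\tilde J$ with $|\tilde J-J|\le\delta$ on $B$. Passing to its closed convex envelope, we may take $\tilde J$ convex and lower semicontinuous. As in the conditional gradient method, the set $U$ is accessible only through the operation

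$$g\mapsto w\in\operatorname{Arg\,min}\{\langle g,u\rangle:u\in U\}. \tag{1.3}$$

One such operation will be referred to as a *call*. Any minimizer may be returned.

The basic example is a solvable equation $Au=f$, $u\in U$, with $J(u)=\|Au-f\|$. Problems with convex inequality and affine equality constraints reduce to (1.1) by an exact penalty, provided that the functions are Lipschitz on $B$ and the Lagrange function has a saddle point with a known bound on the multipliers. After scaling, (1.2) then holds with $A=I$. It holds with a compact $A$ when the functions are Lipschitz functions of the image of $u$ under a compact operator, as is common in optimal control.

Jaćimović and Geary [11] combined the continuous conditional gradient method with penalties and Tikhonov regularization to obtain a regularizing operator. They asked how to choose its parameters so as to make it optimal in some sense. We pose this question for all methods based on (1.3), and we measure both the error and the number of calls.

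The answer involves the singular numbers $s_j=\sup_{\dim L=j}\min_{x\in L,\|x\|=1}\|Ax\|$, which are zero for $j>\dim H$. Put

$$\varepsilon_n=\sup_{k\ge1}\,(e^{-n}s_1\cdots s_k)^{1/k},\qquad d_n=\frac{\varepsilon_n}{\sqrt n},\qquad h(\varepsilon)=\sum_j\ln_+\frac{s_j}{\varepsilon}.$$

It is immediate that

$$e^{-n}\le\varepsilon_n\le1,\qquad h(\varepsilon)\le n\iff\varepsilon\ge\varepsilon_n. \tag{1.4}$$

Up to an absolute factor, $\varepsilon_n$ is the least radius for which $e^n$ balls cover $A(B)$; see [3]. Theorems 3.1 and 4.2 show that *a budget of order $n$ calls acts as an additional data error $d_n$*, together with a term $1/n$ in the squared error of the solution.

The standard dimension-free rates in function values after $N$ calls are $1/N$ for smooth problems [12], [14] and $1/\sqrt N$ for problems with functional constraints [15], [21]. An iteratively regularized conditional gradient method for bilevel problems is analysed in [5]. Recent lower bounds for strongly convex sets and for smooth sets are given in [6] and [18]. These results do not exploit the decay of $s_j$.

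Cutting plane methods give logarithmic dependence on the accuracy, with factors depending on the dimension [7]. Rates governed by entropy are known for the orthogonal greedy algorithm [20], but that algorithm forms linear combinations, which need not belong to $U$. Our bounds hold in any dimension, for every $U$, and with feasible output. For instance, when $s_j\asymp j^{-r}$, they replace the two standard rates by the sharp rates $N^{-1-2r}$ and $N^{-1/2-r}$.

Several known ideas enter the proofs.

- The process of Section 2 is a Gaussian form of the method of centres of gravity [17], related to Bayes point machines [8].
- Determinant estimates of the kind we use occur in [13].
- Pairing each answer with a point of a target set resembles response-based approachability [1].
- Reading random bits until a query can be answered is an idea of [2].

Only calls are counted. The method also evaluates finite-dimensional Gaussian integrals and solves convex problems which do not involve $U$, and we make no claim about their arithmetic cost. It is not a discretization of the process in [11]. The letters $C,c$ denote positive absolute constants, which may change from line to line and have not been optimized.

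## 2. THE BASIC PROCESS AND ITS CONVERGENCE RATE

Fix an integer $n\ge1$ and put $T=A/(10\varepsilon_n)$. At step $k$ the process proposes a vector $g_k\in H$ and receives two points satisfying

$$w_k,z_k\in B,\qquad\langle g_k,a_k\rangle\le0,\quad\text{where } a_k=w_k-z_k. \tag{2.1}$$

In the applications $w_k$ is the answer to the call $g_k$, and $z_k$ is chosen in the set

$$B_k=\{z\in B:\langle g_k,z\rangle\ge\langle g_k,w_k\rangle\},$$

which contains $U$.

For a probability vector $\lambda\in\mathbb R^k$ put

$$F(\lambda)=\frac n2\Big(\Big\|\sum_i\lambda_iw_i\Big\|^2-\sum_i\lambda_i\|z_i\|^2\Big)_++\sqrt n\,\Big\|\sum_i\lambda_iTa_i\Big\|.$$

Let $\lambda^k$ minimize this convex function, and let $F_k=F(\lambda^k)$ and $u_k=\sum_i\lambda^k_iw_i$. The sequence $F_k$ is nonincreasing, and $F_1\le e^{2n}$ by (1.4). We first record a consequence of duality.

**Lemma 2.1.** *For every $k$ there are $y\in Y$ and $t\in[0,n]$ such that $\|y\|^2\le n$ and*

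$$\langle y,Ta_i\rangle+t\langle u_k,a_i\rangle\ge F_k,\quad i\le k, \tag{2.2}$$

$$\|t(u_k-u_j)\|^2\le2nF_j,\quad j\le k. \tag{2.3}$$

**Proof:** The value $F(\lambda)$ is the maximum of

$$L(\lambda,y,t)=\frac t2\Big(\Big\|\sum_i\lambda_iw_i\Big\|^2-\sum_i\lambda_i\|z_i\|^2\Big)+\sum_i\lambda_i\langle y,Ta_i\rangle$$

over $\|y\|^2\le n$, $0\le t\le n$. By the minimax theorem there is a pair $(y,t)$ for which $\lambda^k$ minimizes $L(\cdot,y,t)$, with value $F_k$. The first order condition in the direction of the $i$-th vertex of the simplex reads

$$t\Big(\langle u_k,w_i\rangle-\tfrac12\|u_k\|^2-\tfrac12\|z_i\|^2\Big)+\langle y,Ta_i\rangle\ge F_k. \tag{2.4}$$

Since $2\langle u_k,z_i\rangle\le\|u_k\|^2+\|z_i\|^2$, this gives (2.2). Averaging (2.4) with the weights $\lambda^j$ gives

$$L(\lambda^j,y,t)-\frac t2\|u_k-u_j\|^2\ge0.$$

As $L(\lambda^j,y,t)\le F_j$ and $t\le n$, we obtain (2.3). The lemma is proved.

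We now define the vectors $g_k$. Let $\zeta$ be a standard normal variable with distribution function $\Psi$. Put $\Gamma=10^6$, and fix an absolute constant $m>0$ such that

$$\mathbb E\ln\Psi(m-2|\zeta|)\ge-0.1. \tag{2.5}$$

Such an $m$ exists by dominated convergence.

Take $g_1=0$. The process stops as soon as $F_k\le\Gamma$. The steps after the first are grouped into stages. A stage which begins after step $j$ is closed by the first step $k$ with $F_k\le F_j/2$. A closed convex set $W\subseteq Y\times\mathbb R$ is passed from each stage to the next. Initially it is the whole space.

For the stage which begins after step $j$, put

$$\theta=F_j^{-1/3},\qquad\sigma=\frac{\theta F_j}{2m},\qquad R=\sqrt{2nF_j}.$$

For each step $i$ of this stage define

$$v_i=\big(Ta_i,\sqrt n\,\langle u_j,a_i\rangle\big),\qquad Z_i=\langle\eta,v_i\rangle+\sigma\langle X,a_i\rangle+\sigma\xi_i.$$

Here $\eta$, $X$, $\xi_i$ are independent standard Gaussian elements of $Y\times\mathbb R$, $H$ and $\mathbb R$, respectively. Consider the events

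$$E_k=\{\eta\in W,\ Z_i\ge0\text{ for }j<i\le k\}.$$

Let $(\bar y,\bar\tau)$ and $\bar X$ be the conditional means of $\eta$ and $X$ given $E_{k-1}$. The next vector is

$$g_k=T^*\bar y+\sqrt n\,\bar\tau\,u_j+\sigma\bar X. \tag{2.6}$$

When the stage is over, let $S$ be the set of its steps other than the closing one, and replace $W$ by

$$W'=\{\eta\in W:\ \exists x,\ \|x\|\le R,\ \langle\eta,v_i\rangle+\langle x,a_i\rangle\ge0\text{ for all }i\in S\}. \tag{2.7}$$

All these sets and events depend on finitely many linear functionals. Thus $\eta$ and $X$ are understood as Gaussian vectors in any finite-dimensional subspaces containing the $v_i$ and $a_i$ obtained so far. The means do not depend on the choice of these subspaces. The random variables serve only to define integrals, and the process itself is deterministic.

**Theorem 2.1.** *Under condition (2.1), the process is well defined and stops at a step $k\le Cn$. The points $u=\sum_i\lambda_i^kw_i$ and $z=\sum_i\lambda_i^kz_i$ then satisfy*

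$$\|A(u-z)\|\le Cd_n,\qquad\|u\|^2\le\sum_i\lambda_i^k\|z_i\|^2+\frac Cn. \tag{2.8}$$

**Proof:** The inequalities (2.8) follow from $F_k\le\Gamma$.

For the pair $(y,t)$ of Lemma 2.1 at step $k$, put $\eta_k=(y,t/\sqrt n)$. Then $\|\eta_k\|^2\le2n$. Consider any stage which begins after a step $j\le k$, and put $x=t(u_k-u_j)$. With the radius $R$ of that stage, Lemma 2.1 gives

$$\|x\|\le R,\qquad\langle\eta_k,v_i\rangle+\langle x,a_i\rangle\ge F_k\quad\text{for all its steps }i\le k. \tag{2.9}$$

Hence, while $F_k>\Gamma$, the point $\eta_k$ is interior to every set (2.7) built from steps up to $k$. Because of the terms $\sigma\xi_i$, all the conditioning events have positive probability. So the process is well defined.

Suppose that $F_N>\Gamma$. We shall show that $N\le(30+m^2)n$. Cut off the last stage at step $N$, and define $S$ and $W'$ for it in the same way, possibly without a closing step. We take $\eta$ in the span of $v_2,\dots,v_N$ and write $\mu$ for its distribution. We replace each $\eta_k$ by its projection onto this span, which preserves (2.9) and the norm bound.

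*One stage.* Take a stage with $S\ne\emptyset$ and let $l=\max S$. For $k\in S$, the conditional law of $Z_k$ given $E_{k-1}$ has a log-concave density. By (2.6) and (2.1), its mean is $\langle g_k,a_k\rangle\le0$. A real variable with a log-concave density exceeds its mean with probability at most $1-1/e$; this is Grünbaum's inequality, see [16]. Therefore

$$\mathbb P(E_l)\le\mu(W)\,e^{-0.45|S|}. \tag{2.10}$$

To estimate this probability from below, consider $W_\theta=(1-\theta)W'+\theta\eta_l\subseteq W$. We have $F_l>F_j/2$. So by (2.7) and (2.9), for each fixed $\eta\in W_\theta$ there is an $x$ with

$$\|x\|\le R,\qquad\langle\eta,v_i\rangle+\langle x,a_i\rangle\ge\theta F_j/2=m\sigma,\quad i\in S.$$

We may take $x$ in the span of the $a_i$. Integrate over the $\xi_i$, shift $X$ by $b=x/\sigma$, and apply Jensen's inequality and (2.5):

$$\mathbb P(E_l\mid\eta)\ge\mathbb E\Big[e^{-\langle X,b\rangle-\|b\|^2/2}\prod_{i\in S}\Psi(m+\langle X,a_i\rangle)\Big]\ge\exp\big(-4m^2n\theta-0.1|S|\big).$$

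Here we used $R^2/(2\sigma^2)=4m^2n\theta$.

Further, $\|(1-\theta)\eta+\theta\eta_l\|^2\le\|\eta\|^2+2n\theta$, the dimension is at most $N$, and $\theta\le0.01$. A change of variables gives

$$\mu(W_\theta)\ge(1-\theta)^Ne^{-n\theta}\mu(W')\ge e^{-(2N+n)\theta}\mu(W').$$

Comparing the last two estimates with (2.10), we find

$$0.35|S|\le\ln\mu(W)-\ln\mu(W')+\theta\big(2N+(4m^2+1)n\big). \tag{2.11}$$

This also holds when $S=\emptyset$.

*Summation over the stages.* The values $F_j$ at the beginnings of the stages exceed $\Gamma$, and each is at most half of the preceding one. Hence the sum of the numbers $\theta$ is at most $5\Gamma^{-1/3}=0.05$. Since $F_1\le e^{2n}$, there are at most $3n$ closing steps. Summing (2.11), we obtain

$$0.35(N-4n)\le-\ln\mu(W_*)+0.1N+(0.2m^2+0.05)n, \tag{2.12}$$

where $W_*$ is the last of the sets $W'$.

*The measure of $W_*$.* By (2.9), the set $W_*$ contains $\eta_N+Q$, where

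$$Q=\{\eta:|\langle\eta,v_i\rangle|\le\Gamma,\ 2\le i\le N\}.$$

As $Q$ is symmetric, $\mu(\eta_N+Q)\ge e^{-\|\eta_N\|^2/2}\mu(Q)\ge e^{-n}\mu(Q)$.

Let $D=I+\sum_iv_i\otimes v_i$, and let $\nu$ be the centred Gaussian measure with covariance $D^{-1}$. Comparison of densities gives $\mu\ge(\det D)^{-1/2}\nu$. Under $\nu$, each $\langle\eta,v_i\rangle$ has variance at most one. By Šidák's inequality [19], the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\nu(Q)\ge\mathbb P(|\zeta|\le\Gamma)^N\ge e^{-0.01N}$.

It remains to estimate $\det D$. Let $M$ be the operator with columns $a_2,\dots,a_N$, so that $\sum_js_j(M)^2\le4N$. By Horn's inequality [10], the sum $\sum_j\ln(1+s_j(TM)^2)$ does not exceed $\sum_j\ln(1+s_j(T)^2s_j(M)^2)$. Consequently

$$\ln\det(I+M^*T^*TM)\le\sum_j\ln\Big(1+\frac{s_j^2}{\varepsilon_n^2}\cdot\frac{s_j(M)^2}{100}\Big)\le2h(\varepsilon_n)+\frac N{25}\le2n+\frac N{25}.$$

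The last coordinates of the $v_i$ add to their Gram matrix a positive semidefinite matrix of rank at most one and trace at most $4nN$. This increases the logarithm of the determinant by at most

$$\ln(1+4nN)\le\ln(100n)+N/25\le5n+N/25.$$

Altogether, $-\ln\mu(W_*)\le4.5n+0.05N$. Substitution in (2.12) gives $N\le(30+m^2)n$. The theorem is proved.

**Corollary 2.1.** *Let $w_k$ be the answer to the call $g_k$, and let $z_k$ minimize $\tilde J$ on $B_k$. After at most $Cn$ calls, the process gives a point $u\in U$ with*

$$J(u)-J_*\le2\delta+Cd_n. \tag{2.13}$$

**Proof:** Since $u_*\in B_k$, we have $J(z_k)\le J_*+2\delta$. By convexity, $J(z)\le J_*+2\delta$. Now apply (1.2) and (2.8).

For smooth functions and regularly decaying $\varepsilon_n$, the rate can be squared.

**Corollary 2.2.** *In place of (1.2), assume that $J(u)=\varphi(Au)$ is known exactly, that $\varphi$ is convex on $Y$ with a 1-Lipschitz gradient, and that $\|J'\|\le1$ on $B$. Suppose that $\varepsilon_k\le K\varepsilon_{2k}$ for all $k$. Then $Cn$ calls suffice to find $u\in U$ with $J(u)-J_*\le CK^2d_n^2$.*

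**Proof:** Put $\Delta(u)=J(u)-J_*$. Given $p\in U$, define

$$A'x=\big(Ax,\ \langle J'(p),x\rangle/d_n\big).$$

Then $s_1(A')\le2/d_n$ and $s_{j+1}(A')\le s_j$. By (1.4), $\sum_j\ln_+(s_j(A')/\varepsilon_n)\le4n$, and so $\varepsilon_{4n}(A')\le\varepsilon_n$.

By homogeneity, Theorem 2.1 applies to $A'$. Use it with the parameter $4n$ and with $z_k$ minimizing $J$ on $B_k$. We get

$$J(z)\le J_*,\qquad\|A(u-z)\|\le Cd_n,\qquad|\langle J'(p),u-z\rangle|\le Cd_n^2.$$

Smoothness and convexity of $\varphi$, together with the optimality of $u_*$, give $\|\varphi'(Ax)-\varphi'(Au_*)\|^2\le2\Delta(x)$ for $x\in U$. Hence

$$\Delta(u)\le\langle J'(u),u-z\rangle\le Cd_n^2+Cd_n\big(\sqrt{\Delta(u)}+\sqrt{\Delta(p)}\big).$$

It follows that $\Delta(u)\le C(d_n^2+d_n\sqrt{\Delta(p)})$. Apply this with the parameters $1,2,4,\dots$, taking each output as the next $p$. Since $\Delta\le2\le2e^2d_1^2$ and $d_k\le\sqrt2Kd_{2k}$, induction gives $\Delta\le CK^2d_k^2$ at each parameter $k$. We stop at the first $k\ge n$, after $O(n)$ calls in total. The corollary is proved.

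## 3. REGULARIZATION

We turn to convergence in norm. Any rate requires a quantitative assumption, and we use a variational source condition of the type introduced in [9].

**Definition 3.1.** Let $\Phi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\Phi(0)=0$. Problem (1.1) is *of class $\Phi$* if

$$4\langle u_*,u_*-u\rangle\le\|u-u_*\|^2+\Phi(J(u)-J_*),\quad u\in U. \tag{3.1}$$

Every problem belongs to some class (compare [4]). Indeed, the function

$$\Phi_0(t)=\sup\{4\langle u_*,u_*-u\rangle:\ u\in U,\ J(u)\le J_*+t\}$$

is nonnegative, concave and nondecreasing. It vanishes at zero by the definition of $u_*$, and it is continuous there by weak compactness. Taking $\Phi(t)=\Phi_0(t)+t$, we may also arrange that $\Phi(1)\ge1$.

For a solvable equation $Au=f$, the classical source condition says that $u_*$ is the projection of some $A^*y$ onto $U$. It gives (3.1) with $\Phi(t)=4\|y\|t$.

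The regularized method is a form of the residual method. It consists of two runs of the basic process with the same $n$. In both runs $w_k$ is the answer to the call $g_k$.

a) The first run is that of Corollary 2.1. Denote its output by $u'$.

b) In the second run, $z_k$ is the point of least norm in the set

$$\{z\in B_k:\ \tilde J(z)\le\tilde J(u')+2\delta\}. \tag{3.2}$$

Denote the output of the second run by $u(n,\delta)$. The function $\Phi$ is not used.

**Theorem 3.1.** *For every $n\ge1$ and $\delta\ge0$, the method makes at most $Cn$ calls, and its output $u=u(n,\delta)\in U$ satisfies*

$$J(u)-J_*\le6\delta+Cd_n,\qquad\|u\|^2\le\|u_*\|^2+\frac Cn. \tag{3.3}$$

*If the problem is of class $\Phi$, then*

$$\|u(n,\delta)-u_*\|^2\le C\Big(\Phi(\delta+d_n)+\frac1n\Big). \tag{3.4}$$

**Proof:** We have $\tilde J(u_*)\le J_*+\delta\le\tilde J(u')+2\delta$. So the closed convex set (3.2) contains $u_*$, and $\|z_k\|\le\|u_*\|$. By (2.13),

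$$J(z_k)\le J(u')+4\delta\le J_*+6\delta+Cd_n.$$

Now (3.3) follows from (2.8), (1.2) and convexity.

Condition (3.1) can be rewritten as

$$\|u-u_*\|^2\le2\big(\|u\|^2-\|u_*\|^2\big)+\Phi(J(u)-J_*).$$

Concavity gives $\Phi(Kt)\le K\Phi(t)$ for $K\ge1$. Hence (3.3) implies (3.4), and the theorem is proved.

## 4. LOWER BOUNDS

In this section a *method* is any randomized procedure which knows $A,\Phi,\delta,\tilde J$, makes at most $N\ge1$ adaptively chosen calls, and returns a point $\hat u\in H$. Neither the calls nor the output are restricted to a span or to a convex hull. The worst case is taken over the problems, the admissible data, and the rules for choosing a minimizer in (1.3). Such a rule may depend on the earlier calls.

We use random polytopes of the following kind. Start with a fixed finite set of points and finitely many finite strings of independent fair bits. Each bit adds a nonempty finite set of points, depending only on that bit and on the preceding bits of its string. Let $V$ be the convex hull of all the points.

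Suppose that an initial segment of each string has been read. The fixed points and the points added by the bits already read are called *known*. The points which the first unread bit of some string could add are called *candidates*.

**Definition 4.1.** The random polytope $V$ is *hidden* if, whatever has been read, it lies in the convex hull of the known points and the candidates.

**Lemma 4.1.** *Calls to a hidden polytope can be answered correctly by a procedure which depends only on the calls and on the bits it reads, and which reads on average at most $2N$ bits in $N$ calls. Each answer minimizes the given linear function over the known points and candidates present when it is selected.*

**Proof:** Given $g$, select by a fixed rule a minimizer of $\langle g,\cdot\rangle$ among the known points and the candidates. If it is known, return it. Otherwise read the corresponding bit. Return the point if the bit adds it, and repeat the selection if it does not.

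The answer belongs to $V$ and is optimal by Definition 4.1. Each reading ends the search with conditional probability at least $1/2$. So one call reads at most two bits on average, which proves the lemma.

**Lemma 4.2.** *Let $s_2>0$ and $N\ge\ln(1/s_2)$. There is a hidden polytope $V\subseteq B$ with $4N$ bits, lying in a fixed finite-dimensional subspace $L$, such that*

a) *$\|Ax\|\ge d$ for all $x\in V$, where $d\ge c\,d_{34N}$ does not depend on the bits;*

b) *as long as some bit is unread, $0$ lies in the convex hull of the known points and the candidates.*

**Proof:** We first describe one string. Its fixed points form an orthonormal pair $(a,b)$. Each bit replaces the current pair by one of the pairs

$$\Big(\frac{a-2b}5,\ \frac b5\Big),\qquad\Big(\frac a5,\ \frac{b-2a}5\Big), \tag{4.1}$$

and adds both members of the new pair. Put

$$P(a,b)=\operatorname{conv}\Big\{a,\ b,\ \frac{a-2b}5,\ \frac{b-2a}5\Big\}.$$

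This set contains $0$. Hence it contains

$$\tfrac15\operatorname{conv}\{a,b,a-2b,b-2a\}=\{(\alpha a+\beta b)/5:\ \alpha\le1,\ \beta\le1,\ |\alpha+\beta|\le1\}.$$

For the first pair $(a',b')$ in (4.1), the four points defining $P(a',b')$ are

$$\frac{a-2b}5,\qquad\frac b5,\qquad\frac{a-4b}{25},\qquad\frac{5b-2a}{25}.$$

All of them lie in $P(a,b)$. The second pair is symmetric.

Thus the sets $P$ decrease along the string, and all later points lie in the current $P(a,b)$. For an unfinished string, the four points defining this set are known points or candidates. So any collection of such strings gives a hidden polytope in $B$ with property b).

Suppose that the string has length $l$. Let $\omega$ be the vector in its plane whose scalar products with both members of the last pair equal one. For the first pair in (4.1) we have $a=5a'+10b'$ and $b=5b'$, and the second case is symmetric. By backward induction, $1\le\langle\omega,x\rangle\le15^l$ for every point $x$ of the string, including the fixed ones. In particular, $\|\omega\|^2\le2\cdot15^{2l}$.

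We now choose the strings. Put $\varepsilon=\varepsilon_{34N}/2$. By (1.4) and the monotonicity of $s_j$,

$$34N<h(\varepsilon)\le\ln\frac1{s_2}+3\sum_j\ln_+\frac{s_{2j}}\varepsilon.$$

The last sum therefore exceeds $11N>4N\ln15$. Consequently there are positive integers $l_1,\dots,l_q$ with

$$\sum_jl_j=4N,\qquad15^{l_j}\le15\,s_{2j}/\varepsilon.$$

Choose a finite-dimensional subspace on which the first $2q$ singular numbers of $A$ are at least $s_1/2,\dots,s_{2q}/2$. Let $L$ be the span of the first $2q$ singular vectors of this restriction. The $j$-th string has length $l_j$ and starts from the singular vectors with numbers $2j-1$ and $2j$. Let $\omega_j$ be its vector $\omega$.

For $x\in V$, let $x_j$ be the component of $x$ in the $j$-th plane. Then $\|Ax\|^2\ge\sum_js_{2j}^2\|x_j\|^2/4$. Since $q\le4N$,

$$1\le\sum_j\langle\omega_j,x_j\rangle\le\Big(\sum_j\frac{4\|\omega_j\|^2}{s_{2j}^2}\Big)^{1/2}\|Ax\|\le\frac{85\sqrt N}\varepsilon\,\|Ax\|.$$

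This gives a) and proves the lemma.

The first consequence concerns the rates of Corollaries 2.1 and 2.2.

**Theorem 4.1.** *Let $s_2>0$ and $N\ge\ln(1/s_2)$. Let $J(u)=\|Au\|$ or $J(u)=\frac12\|Au\|^2$ be known exactly. For every method whose output is always feasible, there are a polytope $U\subseteq B$ containing $0$ and a rule for answering the calls such that $\|A\hat u\|\ge c\,d_{34N}$ with probability at least $1/2$.*

**Proof:** Take $V$ from Lemma 4.2 and put $V^0=\operatorname{conv}(V\cup\{0\})$. Answer the calls to $V$ as in Lemma 4.1. For $V^0$ run the same procedure, but replace its answer $w$ by $0$ if $\langle g,w\rangle>0$. These answers are correct for $V^0$.

Run the method on both sets with the same internal randomness. By Markov's inequality, with probability at least $1/2$ some bit remains unread in the run on $V$. On this event all the answers satisfy $\langle g,w\rangle\le0$, by property b). Hence the two runs coincide. Their common output belongs to $V$, and so $\|A\hat u\|\ge d$. Fixing a suitable value of the bits and taking $U=V^0$ proves the theorem.

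We call $A$ *ill-posed* if

$$\inf\{\|Ax\|:\ \|x\|=1,\ x\perp L\}=0$$

for every finite-dimensional subspace $L$. This holds for every compact operator on an infinite-dimensional space, and for every operator with nonclosed range.

Let $\mathcal E(N,\delta)$ be the infimum, over all methods, of the worst value of $\mathbb E\|\hat u-u_*\|^2$ on the problems (1.1), (1.2) of class $\Phi$.

**Theorem 4.2.** *Let $A$ be ill-posed, and let $s_2>0$, $\Phi(1)\ge1$, $0<\delta\le1$ and $N\ge\ln(1/s_2)$. Then*

$$\mathcal E(N,\delta)\ge c\,\min\Big\{1,\ \Phi(\delta+d_{34N})+\frac1N\Big\}. \tag{4.2}$$

*The bound holds already for solvable equations $Au=f$ on polytopes, with error only in $f$.*

**Proof:** In all the problems below,

$$J(u)=\|Au-f\|,\qquad f\in A(U),\qquad\|f\|\le\delta,\qquad\tilde J(u)=\|Au\|.$$

Since $\Phi$ is subadditive, it suffices to prove three separate bounds. Note that (3.1) holds whenever $u_*=0$.

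*The term $\Phi(d_{34N})$.* Take $V,L,d$ from Lemma 4.2. Since $A$ is ill-posed, there is a $p\perp L$ with

$$4\|p\|^2=\min\{1,\Phi(d/2)\},\qquad\|Ap\|\le\min\{\delta,d/2\}.$$

The first problem has $U=\operatorname{conv}(V\cup\{p\})$ and $f=Ap$. For $u=(1-t)p+tx$ with $x\in V$ and $0\le t\le1$, we have $J(u)\ge td/2$. Thus $u_*=p$. Moreover,

$$4\langle p,p-u\rangle=4t\|p\|^2\le t\,\Phi(d/2)\le\Phi(J(u)),$$

so the problem is of class $\Phi$.

The second problem has $U=\operatorname{conv}(V\cup\{p,0\})$ and $f=0$. Its normal solution is $0$.

Regard $p$ as one more fixed point of the hidden polytope. As in the proof of Theorem 4.1, the outputs for the two problems coincide with probability at least $1/2$. Since $\|\hat u\|^2+\|\hat u-p\|^2\ge\|p\|^2/2$, we obtain

$$\mathcal E(N,\delta)\ge\|p\|^2/8\ge c\,\min\{1,\Phi(d_{34N})\}.$$

*The term $\Phi(\delta)$.* Put $\delta'=\delta/5$ and define $\rho>0$ by $4\rho^2=\min\{1,\Phi(\delta')\}$. Since $\Phi(\delta')\ge\delta'$, we have $\delta'/\rho<1$. On the connected unit sphere, the function $\|Ax\|$ has infimum $0$ and supremum $1$. Hence there is a $p$ with $\|p\|=\rho$ and $\|Ap\|=\delta'$.

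Let $U$ be the segment $[0,p]$, and let $f=0$ or $f=Ap$. The normal solutions are $0$ and $p$, respectively, and (3.1) is checked as above. The method receives the same information in both cases. Therefore

$$\mathcal E(N,\delta)\ge\rho^2/4\ge c\,\min\{1,\Phi(\delta)\}. \tag{4.3}$$

*The term $1/N$.* Choose orthonormal vectors $e_1,\dots,e_{4N}$ with $\|Ae_j\|\le\delta$. Let $U=\operatorname{conv}\{\beta_je_j\}$, where the $\beta_j$ are independent random signs. This is a hidden polytope with $4N$ strings of length one.

Put $p=(4N)^{-1}\sum_j\beta_je_j$ and $f=Ap$. Then $\langle p,p-u\rangle=0$ on $U$. So $u_*=p$ and (3.1) holds. By Lemma 4.1, at least $2N$ signs remain unread on average. Given the bits read and the internal randomness of the method, these signs are still uniform. Each of them contributes at least $(4N)^{-2}$ to the mean squared error. Thus

$$\mathcal E(N,\delta)\ge\frac1{8N}. \tag{4.4}$$

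The theorem is proved. The bounds (4.3) and (4.4) did not use the assumptions on $s_2$.

## 5. STOPPING RULE

It remains to match the length of the process to the error level. For $0<\delta\le1$ put

$$n(\delta)=\min\{n:\ d_n\le\delta,\ 1/n\le\delta\}. \tag{5.1}$$

This number is finite, because $d_n\le n^{-1/2}$. Let $R_\delta$ be the operator which assigns to the data $(\tilde J,\delta)$ the point $u(n(\delta),\delta)$.

**Theorem 5.1.** a) *The operator $R_\delta$ makes at most $Cn(\delta)$ calls. For every $\Phi$ with $\Phi(1)\ge1$, its squared error on problems of class $\Phi$ is at most $C\min\{1,\Phi(\delta)\}$. In particular, it is a regularizing operator for every problem (1.1), (1.2).*

b) *If $A$ is ill-posed, this accuracy cannot be improved on any of these classes by more than an absolute factor, whatever the number of calls.*

c) *Let $A$ be ill-posed with $s_2>0$, and fix $K\ge1$. For all sufficiently small $\delta$, a method whose mean squared error is at most $K\delta$ on the class $\Phi(t)=t$ needs at least $n(CK\delta)/34$ calls.*

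**Proof:** The estimate in a) follows from (3.4), since $\Phi(2\delta)\le2\Phi(\delta)$, $\delta\le\Phi(\delta)$ and $U\subseteq B$. Every problem belongs to such a class. Hence the error tends to zero with $\delta$, uniformly in the admissible data and in the answers to the calls.

Part b) is (4.3).

In c), the bound (4.4) gives $N\ge1/(8K\delta)$, which exceeds $\ln(1/s_2)$ for small $\delta$. For small $\delta$, (4.2) then gives $d_{34N}+1/N\le CK\delta$. By (5.1), $34N\ge n(CK\delta)$. The theorem is proved.

We finish with three cases of Theorems 3.1, 4.2 and 5.1. In them $H$ is infinite-dimensional, $N$ is large, $\delta>0$ is small, and the implied constants may depend on $A$ and $\Phi$.

1. Let $s_j\asymp j^{-r}$ with $r>0$, and let $\Phi(t)=t^\kappa$ with $0<\kappa\le1$. Then $h(\varepsilon)\asymp\varepsilon^{-1/r}$ for small $\varepsilon$, and
$$\mathcal E(N,\delta)\asymp\delta^\kappa+N^{-\kappa(r+1/2)}+N^{-1}.$$

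2. Let $A$ be a Hilbert–Schmidt operator. Then $h(\varepsilon)\le\varepsilon^{-2}\sum_js_j^2$, so $d_n=O(1/n)$ and $n(\delta)\asymp1/\delta$. Matching the standard rate $N^{-1/2}$ to the error level would take of order $\delta^{-2}$ calls.

3. Let $s_j=e^{1-j}$, $\Phi(1)\ge1$, and $\Phi(t)\asymp\ln^{-\kappa}(1/t)$ as $t\to0$, with $\kappa>0$. Then $\ln(1/d_n)\asymp\sqrt n$, and
$$\mathcal E(N,\delta)\asymp\ln^{-\kappa}(1/\delta)+N^{-\kappa/2}+N^{-1}.$$
If this class is known in advance, the best order of accuracy is reached with a number of calls polynomial in $\ln(1/\delta)$.

Whether a method with steps as simple as those of the classical conditional gradient method can attain these bounds remains open.
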